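# Counting the extrema of narrow-band signals on the sphere and on closed surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Filtering reads the scale of a signal from the number of its extrema, and its stopping criterion returns narrow-band signals rather than eigenfunctions. We ask whether such signals on a closed oriented surface must have many extrema. Let $\mu$ be a large central frequency and $\beta$ a weighted root-mean-square bandwidth. If the surface has no continuous symmetry and $\beta$ is below a constant, we prove that an excursion set, at a height comparable to the $L^2$ norm, has at least $c\mu$ components. This Sturm–Hurwitz type theorem fails on every surface with a continuous symmetry. On the round sphere we prove that there are at least $c\mu(1+\beta\mu)^{-\gamma}$ extrema, for each $\gamma\in(2/3,1)$ and $\beta$ below a constant depending on $\gamma$, and we construct signals of arbitrarily small fixed bandwidth with $O(\mu^{2/3})$ extrema. When the bandwidth may exceed a larger constant, two extrema are possible on every surface. For filters with a simple spectral zero and essentially band-limited signals, it follows that the critical stopping tolerance has order $\mu^{-2}$.

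## 1. Introduction

Empirical Mode Decomposition [6] and Iterative Filtering (IF) [3, 11] split a signal into oscillatory components, called Intrinsic Mode Functions (IMFs). Both rely on local extrema. In IF their number selects the filter length and decides when the decomposition ends. On the circle this practice is supported by the Sturm–Hurwitz theorem [7]: a nonzero real signal with no frequency below $n$ has at least $2n$ extrema.

Barbarino, Cavassi and Cicone [2] carried IF over to spherical data and studied the convergence of its inner loop. Their algorithm still counts extrema, which raises a question that convergence does not answer. Must a high-frequency IMF on the sphere have many of them?

For a single eigenfunction this is a problem of Yau [19]. Nodal domains do not help, since spherical harmonics of any degree can have only two or three [10]. Jakobson and Nadirashvili [9] found a torus of revolution with a sequence of eigenfunctions having boundedly many critical points. Recently Gu and Yau [5] proved that the number of critical points tends to infinity on every closed orientable surface other than the torus. Xie, Yau and Zhang [18] proved that it is at least a constant times the frequency, unless the surface is a nonflat torus with infinite isometry group.

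These theorems do not apply to IMFs. Sifting stops after finitely many steps, so its output mixes many eigenfunctions with nearby frequencies. For such mixtures there are lower bounds on nodal length [17] and upper bounds on the number of components of level sets [14]. We know of no earlier growing lower bound for the number of extrema or of components.

Here we prove such bounds in terms of the central frequency $\mu$, assumed large, and the bandwidth $\beta$ of Definition 1.

* On a closed oriented surface without nonzero Killing fields, every signal with $\beta$ below a constant has an excursion set with at least $c\mu$ components, at a height comparable to its $L^2$ norm (Theorem 1). This covers every surface of genus at least two, and all linear combinations of eigenfunctions from a frequency window of small fixed width. On average such a window contains a number of eigenfunctions proportional to $\mu$.
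* On the round sphere, sufficiently small bandwidth forces $c\mu(1+\beta\mu)^{-\gamma}$ extrema, for any fixed $\gamma\in(2/3,1)$ (Theorem 2).
* The linear bound fails at arbitrarily small bandwidth on every surface with a nonzero Killing field. On the round sphere $O(\mu^{2/3})$ extrema can occur. Once the bandwidth may be a large constant, two extrema can occur on every surface (Theorem 3).

For $\beta=0$, the resulting bounds on critical points are already contained in [18]. The proofs below do not use [5, 18], although some of the tools may have counterparts there. We work with the classical $P$-function [16]. Following the direction of the gradient along level curves is an idea used in [14] for upper bounds. The conservation laws of Section 3.4 are modelled on the entropy method for the Aviles–Giga functional [1, 4, 8]. The examples combine the spiral waves of [9] with wavefront dislocations [12].

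Section 2 gives the definitions. Section 3 analyses signals with few extrema and proves Theorem 1. Section 4 treats the round sphere, Section 5 contains the counterexamples, and Section 6 returns to the stopping criterion.

## 2. Iterative Filtering and narrow-band signals

Throughout, $M$ is a closed, connected, oriented, smooth Riemannian surface with curvature $K$. We write $J$ for rotation by $\pi/2$, $|\cdot|$ for the area of a set and $\|\cdot\|$ for the $L^2$ norm. A *signal* is a nonzero real function of class $C^6$. An eigenfunction with $\Delta u=-\nu^2u$, $\nu\ge0$, has *frequency* $\nu$.

### 2.1 Sifting and bandwidth

Consider a moving average $F=w(\sqrt{-\Delta})$, with $w$ real and $|w|\le1$. On the round sphere, isotropic convolution with any filter has this form. The continuous analogue of the sifting operator proposed in [2] is $I-F^*F$. The iteration stops at the first iterate $u$ with
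$$\|F^*Fu\|\le\delta\|u\|. \tag{1}$$
This confines most of $u$ to frequencies near the zeros of $w$. We measure the confinement as follows.

**Definition 1 (bandwidth).** For $\mu\ge1$,
$$\beta_\mu(u)=\frac{\|(1-\mu^{-2}\Delta)^2(\Delta+\mu^2)u\|}{\mu\|u\|}.$$

If $u$ has no frequency above $2\mu$, this is comparable to the root-mean-square distance of its frequencies from $\mu$. In particular $\beta_\mu(u)\le C\varepsilon$ if all frequencies lie in $[\mu-\varepsilon,\mu+\varepsilon]$, with $\varepsilon\le1$.

### 2.2 Counting extrema

**Definition 2.** A *peak* of $u$ is a compact set $D$ with nonempty boundary such that $\max_Du>\max_{\partial D}u$. We let $N(u)$ be the supremum of the sizes of disjoint families of peaks of $u$ or $-u$. For $t>0$, $b_u(t)$ is the number of components of $\{u^2\ge t\}$.

A function has countably many locally extreme values, so it is constant on each component of its set of local extrema. Every peak therefore contains a whole such component. Thus a circle of maxima counts at most once, and for a Morse function $N(u)$ is the usual number of local extrema. If $u$ is nonconstant, then $N(u)\ge2$, and $b_u(t)\le N(u)$ at regular values $t$.

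## 3. Analysis of signals with few extrema

### 3.1 The envelope

Put $h=1/\mu$ and define $f$ by
$$(h^2\Delta+1)u=hf,\qquad \|f\|_*^2=\sum_{k\le4}h^{2k}\|\nabla^kf\|^2 .$$
Elliptic estimates give $\|f\|_*\le C\beta_\mu(u)\|u\|$. Let $H$ be the Hessian of $u$, and set
$$q=|\nabla u|,\quad P=u^2+h^2q^2,\quad e=\nabla u/q,\quad \tau=Je,\quad E=2h^2|H\tau|^2,\quad G=E+f^2 .$$
For a plane wave of frequency $\mu$, $P$ is the squared amplitude and $E=0$. On the critical set of $u$, where $H=0$ almost everywhere, $e$ is any measurable unit field.

Subscripts $1,2$ denote components in the frame $(e,\tau)$. Off the critical set let $\omega=\langle\nabla e,\tau\rangle$, so that $d\omega=-K\,dA$. Differentiation gives
$$P_1=2hq(f-hu_{22}),\quad P_2=2h^2qu_{12},\quad \omega(e)=u_{12}/q,\quad\omega(\tau)=u_{22}/q .$$
Consequently
$$\omega\wedge dP=(E-2hfu_{22})\,dA\ge(\tfrac12E-f^2)\,dA,\qquad |\nabla P|^2\le CPG,\qquad |\omega||\nabla P|\le CG. \tag{2}$$

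We use two symmetric tensors,
$$T=\tfrac12P\,I-h^2q^2\,\tau\otimes\tau,\qquad Q=h^2(du\otimes du-uH).$$
They satisfy $\operatorname{tr}T=u^2$, $\operatorname{div}T=hf\,du$, and
$$\operatorname{tr}Q=P-huf,\quad \operatorname{div}Q=h(f\,du-u\,df)-h^2Ku\,du,\quad |Q-P\,e\otimes e|\le Ch\sqrt{PG}. \tag{3}$$

Let $\Omega$ be a smooth domain, with outer normal $\mathbf n$, in a normal disc of radius $r$ about $x$. Put $V=\frac12\nabla\operatorname{dist}(x,\cdot)^2$. The divergence theorem for $TV$ and for $u\nabla u$ gives the Rellich identity
$$\int_\Omega P=\int_{\partial\Omega}\big(2T(V,\mathbf n)+h^2u\,\partial_{\mathbf n}u\big)+O\Big(r^2\max|K|\int_\Omega P+(r+h)\int_\Omega|f|\sqrt P\Big), \tag{4}$$
which we use when $r^2\max|K|$ is small.

**Lemma 1.** *For $0<t_0<t_1$,*
$$\int_{\{t_0\le P\le t_1\}}E\le8\pi\int_{t_0}^{t_1}b_u(t)\,dt+2t_1\int_M|K|+2\|f\|^2 .$$

*Proof.* Critical points of $u$ are critical points of $P$, and $P=u^2$ there. So a regular value $t>0$ of $P$ is regular for $u^2$, and the sets $\{P\ge t\}$ and $\{u^2\ge t\}$ contain the same zeros of $\nabla u$. The Gauss–Bonnet and Poincaré–Hopf theorems give
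$$\int_{\partial\{P\ge t\}}\omega=2\pi\chi(\{u^2\ge t\})-\int_{\{P\ge t\}}K\le4\pi b_u(t)+\int_M|K| .$$
Integrate in $t$, and use the coarea formula and (2). ∎

**Lemma 2.** *Let $\Gamma$ be a union of components of a regular level $\{P=t\}$, $t>0$, and let $e^\flat$ be the form dual to $e$. For a Lipschitz function $\Psi$ on $\Gamma$ and a $C^1$ vector field $V$ near $\Gamma$,*
$$\Big|\int_\Gamma\Psi e^\flat\Big|\le\pi h\int_\Gamma|d\Psi|,\qquad \Big|\int_\Gamma(T-\tfrac t2I)(V,\mathbf n)\Big|\le\pi th\int_\Gamma\big(|\nabla V|+|V||\omega|\big).$$

*Proof.* On $\Gamma$ write $u=\sqrt t\cos S$ and $hq=\sqrt t\sin S$, with $0<S<\pi$. Since $du=qe^\flat$, we have $e^\flat=-h\,dS$ along $\Gamma$. The first bound follows by integrating by parts. The second integral is $\pm t\int_\Gamma\langle V,\tau\rangle\sin^2S\,e^\flat$, and we integrate by parts using a primitive of $\sin^2S$. ∎

### 3.2 Quiet sequences

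We consider signals $u_j$ with parameters $h_j$ in two settings. In the first, the surface is fixed and $U=M$. In the second, the surfaces are round spheres with radii tending to infinity, and $U$ is a disc of radius 4 in normal coordinates, so that the limit metric is flat. We omit the index $j$ and pass freely to subsequences.

**Definition 3.** The sequence is *quiet* if $h\to0$, $\|f\|_*\to0$, and $h\int_{\{1/L\le P\le L\}}E\to0$ for every $L>1$.

A point $x$ with $P(x)>0$ is *$\varepsilon$-regular* if, in suitable normal coordinates $h\xi$ centred at $x$, the function $u/\sqrt{P(x)}$ is within $\varepsilon$ of some $\cos(\xi_1+\alpha)$ in $C^4(\{|\xi|\le10\})$.

**Lemma 3.** *Fix $L$ and $\varepsilon$. For a quiet sequence, the points with $1/L\le P\le L$ that are not $\varepsilon$-regular can be covered by $o(1/h)$ discs of radius $h$.*

*Proof.* By taking a maximal $h$-separated set of such points, it suffices to show that each of them satisfies
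$$\int_{B(x,40h)}\Big(E\,\mathbf 1_{\{1/(2L)\le P\le2L\}}+\sum_{k\le4}h^{2k}|\nabla^kf|^2\Big)\ge c$$
for large $j$. Suppose not, and rescale so that $h=1$ and $P(0)=1$. On $B_{40}$ the metrics tend to the flat one, $f\to0$ in $H^4$ and hence uniformly, and $\int_{\{1/2\le P\le2\}}E\to0$.

By (2), the truncation of $P$ to $[1/2,2]$ has vanishing Dirichlet integral. Its oscillation therefore tends to zero on some circle $\partial B_r$ with $20<r<40$. On that circle either $P\ge3/2$ or $P\le7/4$.

Assume the first alternative. For $1<t<3/2$ let $D_t=\{P\le t\}\cap B_r$, with area $A(t)>0$. By (2), $\int_{\partial D_t}|\omega|<1$ for a set of regular values $t$ of measure at least $1/4$. For these, Gauss–Bonnet shows that $\nabla u$ has index zero in $D_t$, so $|\int_{\partial D_t}\omega|=o(1)A$. Dividing the first inequality of (2) by $|\nabla P|$ and integrating over $\partial D_t$ gives
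$$\int_{\partial D_t}|\nabla P|\le o(1)(A+A'),\qquad A'=\int_{\partial D_t}|\nabla P|^{-1}.$$
The isoperimetric and Cauchy–Schwarz inequalities yield $A\le o(1)(A+A')A'$. Thus $(\sqrt A)'\to\infty$ uniformly on this set of values. That is impossible, because $A$ is bounded and increasing.

Hence $P\le7/4$ on the circle, and (4) bounds $\int_{B_r}P$. By interior estimates, $u$ converges in $C^4_{\rm loc}(B_{20})$ to a solution of $\Delta u+u=0$ with $P(0)=1$. The limit has $E=0$ near the origin, so its gradient has constant direction on an open set. By analyticity it equals $\cos(\xi_1+\alpha)$ after a rotation. This contradicts the choice of the points. ∎

### 3.3 Bounds on the envelope

**Lemma 4.** *For every open $U'\Subset U$ there are $\eta,C>0$ such that the following hold for every quiet sequence and every fixed $t>0$.*

*(a) If $\limsup|\{P<t\}\cap U|\le\eta$, then $|\{P<t/8\}\cap U'|\to0$.*

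*(b) If $m=\limsup|\{P>t\}\cap U|\le\eta$, then $\limsup\int_{\{P>8t\}\cap U'}P\le Ctm$.*

*Proof.* We may take $t=1$. For (a), choose $t_1\in(1/2,1)$ and $t_2\in(1/8,1/4)$, and put $\Omega_i=\{P\le t_i\}$. For (b), choose $t_1\in(1,2)$ and $t_2\in(4,8)$, and put $\Omega_i=\{P\ge t_i\}$. By (2) and the coarea formula, we can take the $t_i$ regular, depending on $j$, with
$$h\int_{\partial\Omega_i\cap U}(1+|\omega|)\to0 .$$
Let $V$ have compact support in $U$ and be $C^1$ near $\Omega_1\setminus\operatorname{int}\Omega_2$. Apply the divergence theorem to $(T-\frac{t_1}2I)V$ on that set, where $T$ is bounded. Lemma 2 gives
$$\Big|\int_{\partial\Omega_2}\langle V,\mathbf n\rangle\Big|\le(C\eta+o(1))\,\|V\|_{C^1(\Omega_1\setminus\operatorname{int}\Omega_2)}. \tag{5}$$

Fix a small $r$. We claim that, for $\eta$ small and $j$ large, the components of $\Omega_2$ meeting $U'$ have diameter at most $10r$. Otherwise, in suitable normal coordinates, $\operatorname{int}\Omega_2$ contains a simple arc crossing $[0,r]\times[-r,r]$ from left to right. The arc splits $(0,r)\times(-2r,2r)$ into two parts.

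On the upper part let $V=\chi_1(x_1)\chi_2(x_2)\partial_2/\sqrt{\det g}$, and let $V=0$ elsewhere. Here $g$ is the metric, $\chi_1\in C_c^\infty(0,r)$ has integral one, and $\chi_2\in C_c^\infty(-2r,2r)$ equals one on $[-r,r]$. The flux of $V$ across the arc is one. The divergence theorem on $\Omega_2$, slit along the arc, shows that the left side of (5) is at least $1-C_r\eta-o(1)$. The right side is at most $C_r\eta+o(1)$, which proves the claim.

Let $\Omega$ be the union of these components. Apply (4) to each of them and use Lemma 2:
$$\int_\Omega(P-2t_2)=O(r^2)\int_\Omega(P+1)+o(1)\Big(1+\int_\Omega P\Big).$$
In (a) the left side is at most $-t_2|\Omega|$, so $|\Omega|\to0$. In (b) we obtain $\int_\Omega P\le C|\Omega|+o(1)$. ∎

### 3.4 Conservation laws and the limit

Regard $TM$ as a Hermitian line bundle. In an oriented orthonormal frame put $D=\nabla_1+i\nabla_2$ and $\bar D=\nabla_1-i\nabla_2$. These operators map sections of $TM^{\otimes k}$ to sections of $TM^{\otimes(k+1)}$ and $TM^{\otimes(k-1)}$, respectively. The operator $D$ is elliptic, and its kernel consists of the holomorphic sections.

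Set $z=e^2$ and $Z=(Q_{11}-Q_{22}+2iQ_{12})z$. Since $2\operatorname{div}Q=D\operatorname{tr}Q+\bar DZ$, formula (3) gives, where $P$ is bounded,
$$\bar DZ=-DP+O(|f|+h|\nabla f|+h),\qquad Z=Pz+O(h\sqrt G),\qquad z\bar DP=DP-2iP_2e. \tag{6}$$

**Lemma 5.** *Let $k\in\{0,1\}$ and $A,B\in C^\infty(0,\infty)$. Suppose that $A'$, $kA$ and $B$ have compact support and that*
$$tA'+2kA+tB'-2(k+1)B=0. \tag{7}$$
*Then for a quiet sequence*
$$D\big(A(P)z^k\big)+\bar D\big(B(P)z^{k+1}\big)\to0\quad\text{in }W^{-1,3/2}(U).$$

*Proof.* All integrals below are restricted to a fixed range $1/L\le P\le L$ containing the supports, so that $\int G=o(1/h)$.

Take $k=1$, and apply Lemma 3 with a small fixed $\varepsilon$. Choose a smooth cutoff $0\le\vartheta\le1$ that vanishes on the resulting discs, equals one outside the discs of triple radius, and has gradient $O(1/h)$. Then
$$|\{\vartheta\ne1\}|\to0,\qquad\|\nabla\vartheta\|_{L^1}\to0,\qquad h\|\nabla\vartheta\|^2\to0 .$$
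Plane waves have $|Z|=P$, so $P/2\le|Z|\le2P$ at the points of our range where $\vartheta\ne0$. By (6), replacing $Az$ with $\vartheta AP/\bar Z$ and $Bz^2$ with $\vartheta BZ^2/P^2$ changes them by $o(1)$ in $L^2$.

Differentiate the new expressions. Only $DP$, $\bar DZ$, $D\vartheta$ and their conjugates occur. Replacing $Z$ by $Pz$ in the undifferentiated factors costs $O(hG)$. Up to $o(1)$ in $L^1$, the result is therefore
$$\vartheta\Big(A'+\frac{A-2B}P\Big)zDP+\vartheta\Big(B'+\frac{A-2B}P\Big)z^2\bar DP .$$
By (6) and (7), this equals $\vartheta\,c(P)P_2e^3$ with $c$ compactly supported.

Pair it with a test section $\varphi$. Since $P_2\,dA=e^\flat\wedge dP$, the coarea formula and Lemma 2 bound the pairing by
$$Ch\int\big(|\nabla(\vartheta\varphi)|+|\varphi||\omega|\big)|\nabla P|=o(1)\big(\|\varphi\|_\infty+\|\nabla\varphi\|\big).$$
This proves the claim, because $W^{1,3}\subset L^\infty$.

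For $k=0$ no cutoff is needed. Replace $Bz$ with $BZ/P$. The same computation leaves a term $c(P)P_2e$, which is estimated in the same way. ∎

**Lemma 6.** *Suppose that a quiet sequence satisfies the hypothesis of Lemma 4(a). Along a subsequence, $z/P^2$ converges in measure on $U'$ to a holomorphic section $W$. Where $W\ne0$, the locally defined fields $\pm i\sqrt W$ are Killing fields.*

*Proof.* Put $t_0=t/8$ and $W_j=zP^{-2}\mathbf 1_{\{P\ge t_0\}}$. Choose $\kappa_0\in C_c^\infty(1/2,1)$ with $\int\kappa_0=1$ and $\int s^{-6}\kappa_0\,ds=0$. For large $L$ set
$$\kappa(s)=\frac{\kappa_0(s/t_0)}{t_0}-\frac{\kappa_0(s/L)}L,\qquad A(s)=s^{-2}\int_0^s\kappa,\qquad B(s)=-s^4\int_0^sr^{-6}\kappa(r)\,dr .$$
These functions satisfy the hypotheses of Lemma 5 with $k=1$. On $[t_0,L/2]$ we have $A=s^{-2}$ and $B=0$, and beyond $L/2$ both are $O(L^{-2})$.

By Lemma 4(a), the $L^{3/2}(U')$ norms of $W_j-A(P)z$ and $B(P)z^2$ are $O(L^{-2})+o(1)$. Letting $L\to\infty$, we get $DW_j\to0$ in $W^{-1,3/2}(U')$. The $W_j$ are bounded, so elliptic regularity gives a subsequence converging in $L^{3/2}_{\rm loc}$ to a holomorphic $W$.

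Where $W\neq0$, write $P=|W|^{-1/2}$ and $z=W/|W|$ for the limits. Since $|z|=1$, the equation $DW=0$ gives $\bar Dz=-2z\bar DP/P$. The limit of Lemma 5 with $k=0$ then reads
$$A'(P)(DP-z\bar DP)=0 .$$
Hence $P_2=0$. The conformal field $X=i\sqrt W=\pm\tau/P$ thus has constant length along its own orbits. Since $(\mathcal L_Xg)(X,X)=X|X|^2=0$, it is a Killing field. ∎

**Lemma 7.** *For a quiet sequence on a fixed $M$ with $\|u\|=1$, a subsequence of $z/P^2$ converges in measure to $-X^2$, where $X$ is a nonzero Killing field on $M$.*

*Proof.* We have $\int P\to2$. So we may assume that the images of the area measure under $P$ converge weakly to a measure $m$ on $[0,\infty)$, of mass $|M|$.

Take $B_0\in C_c^\infty(1,2)$ with $\int2B_0(s)s^{-1}ds=1$, and put $A_0(s)=\int_0^s2B_0(r)r^{-1}dr-B_0(s)$. Lemma 5 with $k=0$ applies to $A_0(\cdot/t)$ and $B_0(\cdot/t)$. It shows that $A_0(P/t)$ is within $Cm([t,2t])^{2/3}+o(1)$ of a constant in $L^{3/2}$. This function is zero where $P\le t$ and one where $P\ge2t$. Letting $t\to0$, we find that $m(\{0\})$ is either $0$ or $|M|$. The second value would give $\int P\to0$ by Lemma 4(b).

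Thus Lemma 6 applies with $U'=M$ and $t$ small. The limit $W$ is not identically zero, because $\int P$ is bounded.

A nonzero holomorphic section of $TM^{\otimes2}$ has $2\chi(M)$ zeros, so $M$ is a torus or a sphere. On a torus, $W$ is a constant multiple of the square of a holomorphic vector field. On a sphere, consider a zero of order $n$. The nearby level curves of $|W|$ encircle it and are tangent to the line field $\pm i\sqrt W$. The index $n/2$ of that line field is therefore one. All zeros are double, so $W$ again has a global square root. The field $X=i\sqrt W$ is Killing by Lemma 6 and continuity. ∎

### 3.5 Surfaces without continuous symmetry

**Theorem 1.** *Suppose that $M$ has no nonzero Killing field. There is $C>1$ such that, if $\mu\ge C$, $\|u\|=1$ and $\beta_\mu(u)\le1/C$, then*
$$\int_{1/C}^Cb_u(t)\,dt\ge\frac\mu C .$$
*In particular, for some regular value $t\in[1/C,C]$, the set $\{u^2\ge t\}$ has at least $\mu/C^2$ components, and $N(u)\ge\mu/C^2$.*

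*Proof.* Otherwise take a counterexample for each $C=j$. By Lemma 1 these signals form a quiet sequence, which contradicts Lemma 7. ∎

**Remark 1.** The order $\mu$ is optimal when $M$ contains a flat cylinder. Take $u=a(x)\cos\mu y$, where $y$ runs around the cylinder, $\mu$ is compatible with its circumference, and $a$ is a bump function. Then $\beta_\mu(u)=O(1/\mu)$ and $N(u)=O(\mu)$.

## 4. The round sphere

On the sphere, Lemma 7 leaves one possibility: a circular wave focusing at two antipodal points. Its crests might be spirals that climb steadily towards the foci and carry almost no extrema. Such a wave transports angular momentum, which $f$ must supply. We magnify a neighbourhood of a focus until $f$ is too small to do so.

Let $\zeta$ be the complex normal coordinate on $U$. The model wave has $P=1/|\zeta|$ and radial $e$, that is, $z/P^2=\zeta^2$.

### 4.1 Exclusion of spirals

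**Lemma 8.** *Consider a quiet sequence on spheres with radii tending to infinity. If $z/P^2\to\zeta^2$ in measure on $U$ and $\|f\|_*=o(h)$, then $hN(u)$ does not tend to zero.*

*Proof.* Suppose that $N(u)=o(1/h)$.

Take the axis through the centre of $U$. Let $x$ be longitude and $\varrho$ the distance from the axis. Let $y$ be the affine function of height such that $dA=dx\wedge dy$ and $y=0$ on the circle $\varrho=1$ in $U$. Put $a=1/200$ and $\mathcal A=\{|y|\le a\}$, so that $|\varrho-1|\le0.01$ on $\mathcal A$. We also fix a small $s\in(0,a/3)$. The constants $C$ below do not depend on $s$.

By Lemma 3 we can choose $\varepsilon=\varepsilon_j\to0$ and a union $\mathcal B$ of $o(1/h)$ closed discs of radius $h$, outside which every point with $1/2\le P\le2$ is $\varepsilon$-regular.

Let $n_0$ be the radial unit field, and define
$$\Lambda=P+h^4|H|^2,\qquad\mathcal D=|Q-\varrho^{-1}n_0\otimes n_0|+h\Lambda+(\Lambda-4)^+,\qquad\mathcal D^*(p)=\sup_{B(p,8h)}\mathcal D .$$
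Since $|\{1/|\zeta|>t\}|=\pi/t^2$, Lemma 4(b) shows that $P$ is uniformly integrable on $\{|\zeta|<3\}$. By interior estimates at scale $h$, so is $\mathcal D^*$ on $\mathcal A$. A plane wave has constant $Q$ and $\Lambda\le2P$, so regularity and (3) give $\mathcal D^*\to0$ in measure. Hence
$$\int_{\mathcal A}\mathcal D^*\to0. \tag{8}$$

**Step 1: the crests.** Consider the points outside $\mathcal B$ with
$$|y|<2s,\qquad u>0,\qquad0.9<u^2<1.1,\qquad P<2 .$$
At these points $H$ has a simple least eigenvalue, with unit eigenvector $\pm n$. Let $\mathcal R$ be the subset where $\langle\nabla u,n\rangle=0$.

By regularity and the implicit function theorem, $\mathcal R$ is a one-dimensional manifold. At scale $h$ it lies on curves that are $C^1$-close to parallel lines, orthogonal to $n$ and spaced $2\pi h$ apart. Its length in any disc of radius $h$ is $O(h)$. With $dl$ denoting arc length, on $\mathcal R$ we have
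$$hq=O(\varepsilon),\qquad q\,dl\le2|du|,\qquad Q=u^2\,n\otimes n+O(\varepsilon).$$

Through each $p\in\mathcal R$ draw the geodesic segment of half-length $h^2q(p)$ in the direction $n$. These segments are disjoint and sweep out area with Jacobian close to one. On each of them $h^2H=-u\,n\otimes n+O(\varepsilon)$. It follows that $|\langle\tau,n\rangle|\ge1/2$ there, and so $E\ge ch^{-2}$. Therefore
$$\int_{\mathcal R}|du|\le C\int_{\{1/2\le P\le2\}}E=o(1/h).$$
Also $|dy|\le C(\varepsilon+\mathcal D)\,dl$ on $\mathcal R$, so (8) gives $\int_{\mathcal R}|dy|=o(1/h)$. The function $\min(1,\operatorname{dist}(\cdot,\mathcal B)/h)$ has variation $o(1/h)$ on $\mathcal R$ as well.

By the coarea formula, we can choose $t_-\in(0.9,0.95)$, $t_+\in(1.05,1.1)$, $s'\in(s,2s)$ and $h'\in(0,h)$ so that the compact set
$$\mathcal R'=\mathcal R\cap\{t_-\le u^2\le t_+,\ |y|\le s',\ \operatorname{dist}(\cdot,\mathcal B)\ge h'\}$$
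has $o(1/h)$ boundary points in $\mathcal R$.

The function $u$ decreases strictly as one leaves $\mathcal R$ in the direction $\pm n$. So a thin tube around a closed component is a peak. So is a thin tube around a subarc on which the maximum of $u$ exceeds both end values. There are at most $N(u)$ disjoint curves of these kinds. A continuous function on an interval with at most $k$ disjoint subarcs of the second kind has $O(k+1)$ monotone pieces.

Hence $\mathcal R'$ is a union of $o(1/h)$ arcs, possibly reduced to points, which have disjoint interiors and on each of which $u$ is monotone. We call them *monotone arcs*.

**Step 2: fluxes.** For a smooth function $\psi$, define $V$ by $\iota_VdA=d\psi$. Let $\Theta_\psi=\iota_YdA$, where
$$Y=h^2\big((Vu)\nabla u-u\nabla(Vu)\big)=QV+O(h\Lambda).$$
On $\mathcal A$ this gives
$$\Theta_\psi=\varrho^{-1}\psi_x\,dx+O(\mathcal D). \tag{9}$$
Moreover $\operatorname{div}Y=h(f\,Vu-u\,Vf)-h^2u[\Delta,V]u$. Since $\|f\|_*=o(h)$, for $\Omega\subset\{|\zeta|<2\}$ we have
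$$\int_\Omega|d\Theta_\psi|\le C_\psi\int_\Omega\Lambda+o(h). \tag{10}$$
We may take $C_\psi=0$ for $\psi=y$ and $\psi=\varrho\sin x$, because $V$ is then a Killing field.

On any subarc $\sigma$ of a monotone arc we have, uniformly,
$$\int_\sigma\Theta_\psi=\int_\sigma u^2\,d\psi+o(h). \tag{11}$$
To see this, let $J\mathbf n$ be the unit tangent, and use
$$H(V,\mathbf n)=\langle V,\mathbf n\rangle\Delta u-H(JV,J\mathbf n),\qquad H(JV,J\mathbf n)=\partial_l\langle\nabla u,JV\rangle+O(q).$$
After an integration by parts, the difference between the two integrals in (11) is bounded by a constant times
$$h^2\max_\sigma q+h^2\int_\sigma(q+q^2)\,dl+h\int_{\mathcal R}|f|\,dl .$$
The first two terms are $o(h)$, because $hq=O(\varepsilon)$ and $\int_\sigma q\,dl\le C$. The last is $O(\|f\|_*)$, by the Sobolev inequality on discs of radius $h$.

**Step 3: a good meridian.** Let $\epsilon'_j\to0$ slowly. Call a point with $|y|\le s/2$ *clean* if the following conditions hold:

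* its distance from $\mathcal B$ is at least $8h$;
* $\mathcal D^*+|P-1/\varrho|\le\epsilon'_j$ at the point;
* $\mathcal D^*$ has mean at most $\epsilon'_j$ on every segment in $\mathcal A$ that starts at the point and is parallel to $(0,1)$, $(1,1)$ or $(1,-1)$ in the coordinates $(x,y)$.

By (8) and the one-dimensional maximal inequality, the points that are not clean have area $o(1)$. The length of $\mathcal R$ is at most $Cs/h$. So some meridian meets $\mathcal R$ at most $Cs/h$ times and is clean in $|y|\le s/2$ outside a set of length $o(1)$. We take it to be $x=0$.

Every clean point on this meridian is within $4h$ of a point of $\mathcal R'$ on the same meridian. Call the points so obtained *good*. There are at least $s/(9h)$ of them, their $y$-coordinates are $h$-separated, and near each of them the crest is almost horizontal. By translation, $\mathcal D$ has mean $o(1)$ on all segments in $\{|y|\le2s\}$ that start at a good point in one of the listed directions.

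**Step 4: crests stay in a cone.** Follow a monotone arc from a good point $p=(0,y_p)$ into $x>0$. We claim that it stays in the cone $|y-y_p|<x$ until it ends or reaches $x=a$.

Otherwise let $\sigma$ be its part up to the first exit point $p_1=(r,y_p\pm r)$. Then $h\le r\le a$. Together with the segment from $p$ to $p_1$, it bounds a domain. Apply (9)–(11) to $\psi=y-y_p$ and to $\psi=\varrho\sin x$, and integrate by parts:
$$\int_\sigma(y-y_p)\,d(u^2)=\pm u^2(p_1)\,r+o(r),$$
$$\int_\sigma\varrho\sin x\,d(u^2)=\big(u^2(p_1)\varrho(p_1)-1\big)\sin r+o(r).$$
For large $j$, the first integral has modulus at least $0.8r$ and the second at most $0.2r$. But $d(u^2)$ has one sign on $\sigma$, and $|y-y_p|\le x\le1.02\,\varrho\sin x$ there. This contradiction proves the claim. The same argument applies in $x<0$.

Discard the good points whose monotone arc ends, on either side, before reaching $x=\pm a$. Each end of a monotone arc accounts for at most one such point. The remaining set $\mathcal P$ therefore has at least $s/(10h)$ points. Each $p\in\mathcal P$ has two *strands* $\sigma_p^\pm$, running from $p$ to $x=\pm a$. Strands on the same side have disjoint interiors, so they are ordered like their initial points.

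Fix a smooth nondecreasing function $\psi_0$ on $[0,a]$, equal to zero near $0$ and to one near $a$. Define
$$\Phi_\pm(p)=\int_{\sigma_p^\pm}u^2\,d\psi_0(\pm x).$$
Integration by parts shows that $\Phi_\pm(p)$ lies between the end values of $u^2$ on the strand. Apply (10) and (11) to the regions between neighbouring strands, and sum. If $\Phi_\pm$ are extended piecewise linearly in $y$, this gives
$$\int\big(|\Phi_+'|+|\Phi_-'|\big)\,dy\le C\int_{\{|y|\le2s\}}\Lambda+o(1)\le Cs. \tag{12}$$

**Step 5: crests cannot return.** Orient each monotone arc so that $u$ is nondecreasing. All but $o(1/h)$ points $p\in\mathcal P$ have a successor $p'\in\mathcal P$ on their arc. The subarcs from $p$ to $p'$ have disjoint interiors. By the choice of meridian, at least $s/(20h)$ of them meet it at most $C$ times.

Fix such a pair. Let $I_p$ be the interval between $y_p$ and $y_{p'}$, and put $d_p=u^2(p')-u^2(p)$. Close the subarc with the meridian segment. The resulting curve has bounded winding numbers, so by (10) the integral of $\Theta_y$ around it is $o(h)$. By (9) and (11),
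$$u^2(p')(y_{p'}-y_p)=\int(y-y_p)\,d(u^2)+o(|I_p|).$$
Since $|y-y_p|\le4s$, it follows that $d_p\ge|I_p|/(5s)$.

On the other hand,
$$d_p\le|\Phi_+(p')-\Phi_+(p)|+|\Phi_-(p')-\Phi_-(p)| .$$
Indeed, let $i$ be the side of the backward strand at $p$, and $k$ the side of the forward strand at $p'$. Monotonicity gives $d_p\le\Phi_k(p')-\Phi_i(p)$, which suffices if $i=k$. If $i\ne k$, the forward strand at $p$ precedes the backward strand at $p'$, and we add the inequality $0\le\Phi_i(p')-\Phi_k(p)$.

So $|\Phi_+'|+|\Phi_-'|$ has mean at least $1/(5s)$ on each $I_p$. Pass to a subcover with overlap at most two. By (12), the union of these intervals has length at most $Cs^2$. They have length at least $h$, and their endpoints $y_p$ are $h$-separated, so there are at most $Cs^2/h$ of them. For small $s$ this contradicts the lower bound $s/(20h)$. ∎

### 4.2 Magnification of a focus

Let $u$ be a signal on the unit sphere with $\|u\|=1$. Given a point $p$, a scale $\rho$ and a level $t\ge1$, divide lengths by $\rho$ and $u$ by $\sqrt t$, and centre $U$ at $p$. The count $N$ is unchanged, while
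$$\tilde h=h/\rho,\qquad\|\tilde f\|_*=t^{-1/2}\|f\|_* . \tag{13}$$
Define
$$\operatorname{dev}(p,\rho,t)=\int_U\min\big(1,|\tilde z/\tilde P^2-\zeta^2|\big).$$

**Lemma 9.** *For $0<\theta<1$ there is $\eta_0>0$ with the following property. For each $\eta_1>0$ there is $\delta_1>0$ such that, if*
$$\rho+hN(u)/\rho+\beta_\mu(u)\le\delta_1,\qquad t\ge1,\qquad\operatorname{dev}(p,\rho,t)\le\eta_0,$$
*then $\operatorname{dev}(p',\rho/2,t')\le\eta_1$ for some point $p'$ and some $t'\ge2^\theta t$.*

*Proof.* Take a sequence of counterexamples with $\delta_1\to0$. By Lemma 1 and (13), the rescaled sequence is quiet. Also $|\{\tilde P<1/5\}\cap U|\le\eta_0$. For small $\eta_0$, Lemma 6 gives a limit $W$ on $\{|\zeta|<3\}$ that is close to $\zeta^2$ in measure.

The Killing fields of the plane are translations and rotations. So $W$ is constant or equals $c(\zeta-\zeta_0)^2$ with $c>0$. If $\eta_0$ is small, the second case holds, with $|\zeta_0|<1/2$ and $2/\sqrt c\ge2^\theta$. Take the centre $p'$ at $\zeta_0$ and $t'=2t/\sqrt c$. Then $\operatorname{dev}(p',\rho/2,t')\to0$, a contradiction. ∎

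**Theorem 2.** *For each $\gamma\in(2/3,1)$ there is $c>0$ such that every signal on the unit sphere with $\mu\ge1$ and $\beta=\beta_\mu(u)\le c$ satisfies*
$$N(u)\ge c\,\mu\,(1+\beta\mu)^{-\gamma}.$$

*Proof.* Otherwise there is a sequence with $\|u\|=1$, $\beta\to0$ and $hN=o(\rho_*)$, where $\rho_*=(1+\beta\mu)^{-\gamma}$. Since $N\ge2$, we have $h\to0$, and the sequence is quiet by Lemma 1. Choose scales $\rho_j$ with $hN=o(\rho_j)$ and $\rho_j=o(\rho_*)$. Put $\theta=2/\gamma-2$.

By Lemma 7, $z/P^2\to-X^2$ for a nonzero rotation field $X$. Let $p$ be a zero of $X$. For a small fixed $\rho_0$ and a suitable $t_0\ge1$, we have $\operatorname{dev}(p,\rho_0,t_0)\le\eta_0$ for large $j$.

Apply Lemma 9 repeatedly, with $\eta_1=\eta_0$, until the scale is comparable to $\rho_j$. Then apply it once more, with $\eta_1\to0$. We reach a scale $\rho\asymp\rho_j$ and a level $t\ge c'\rho^{-\theta}$ at which $\operatorname{dev}\to0$. The rescaled sequence is quiet, and $\tilde hN\to0$. By (13),
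$$\|\tilde f\|_*/\tilde h\le C\beta\mu\,\rho^{1+\theta/2}=C\beta\mu\,\rho^{1/\gamma}\to0 .$$
This contradicts Lemma 8. ∎

## 5. Counterexamples

**Theorem 3.**

*(a) On every $M$ there is $C$ such that, for each large $\mu$, some signal has $\beta_\mu(u)\le C$ and $N(u)=2$.*

*(b) On the unit sphere, for each $\varepsilon\in(0,1]$ and all sufficiently large $\mu\in\mathbb N+\frac12$, some signal has $\beta_\mu(u)\le\varepsilon$ and $N(u)\le C\varepsilon^{-4/3}\mu^{2/3}$, with $C$ absolute.*

*(c) If $M$ has a nonzero Killing field, then for every $\varepsilon>0$ there are signals with $\mu$ arbitrarily large, $\beta_\mu(u)\le\varepsilon$ and $N(u)\le\varepsilon\mu$. Thus the conclusion of Theorem 1 characterizes the surfaces without continuous symmetry.*

*Proof.* (a) In geodesic polar coordinates $(s,\phi)$, take
$$u=a(s)\cos(\mu s+\phi), \tag{14}$$
where $a\ge0$ is a smooth bump, supported away from $s=0$, with a single critical point in $\{a>0\}$. Since $|\nabla s|=1$, we have $\|(\Delta+\mu^2)^ku\|\le C_k\mu^k$ for all $k$. Hence $\beta_\mu(u)\le C$.

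There are exactly two critical points with $u\ne0$. Every zero of $u$ is joined, within the zero set, to points where $u$ changes sign. So no peak of $\pm u$ has maximum zero, and $N(u)=2$.

(b) Let $s$ be colatitude, $\mu=\ell+\frac12$, $a=(\sin s)^{-1/2}$ and $\sigma=\mu s-\pi/4$. By the classical asymptotics of Legendre polynomials [13], a multiple $u_0$ of $P_\ell(\cos s)$ satisfies
$$u_0=\operatorname{Re}\big(ae^{i\sigma}(1+R)\big),\qquad|R^{(k)}(s)|\le C_k\,\mu^{-1}(\sin s)^{-k-1}\quad\text{where }\mu\sin s\ge1 .$$

Let $1/\mu\ll r<1/10$. Set $u=u_0$ within distance $r$ of the poles, and cut off $R$ smoothly between distances $r$ and $2r$. Elsewhere put
$$u=a(s)\big[(1-\chi(s))\cos\sigma+\chi(s)\cos(\sigma+\varphi(\phi))\big].$$
Here $\chi$ is a $C^6$ spline of fixed degree, which rises from $0$ at distance $2r$ from the poles to $1$ at distance $3r$. The function $\varphi$ is a smooth nondecreasing circle map of degree one. It vanishes modulo $2\pi$ outside an arc of length $\alpha$, and $\varphi^{(k)}=O(\alpha^{-k})$.

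For any amplitude $A(s,\phi)$,
$$(\Delta+\mu^2)(ae^{i\sigma}A)=ae^{i\sigma}\Big(2i\mu A_s+A_{ss}+\frac{A_{\phi\phi}+O(1)A}{\sin^2s}\Big).$$
Also, $a^2$ times the area element is $ds\,d\phi$. If $\mu r\alpha\ge1$, further derivatives $\mu^{-1}\nabla$ do not worsen the estimates. We obtain
$$\beta_\mu(u)^2\le C\Big(\frac\alpha r+\frac1{\mu^2\alpha^3r^3}\Big). \tag{15}$$
Choose $\alpha=(\mu r)^{-1/2}$ and $r=C_1\varepsilon^{-4/3}\mu^{-1/3}$ with $C_1$ large. Then $\beta_\mu(u)\le\varepsilon/2$. An arbitrarily small perturbation makes $\varphi$ a diffeomorphism and keeps $\beta_\mu(u)\le\varepsilon$.

Within $2r$ of the poles, $u$ depends only on $s$ and has $O(\mu r)$ critical parallels. Where $\chi>0$, each local extremum corresponds to a critical point of
$$a(s)\big[(1-\chi)\cos\sigma\pm\chi\big].$$
Where $\chi=1$, only the equator contributes. In the transition zones, the derivative of this function times $(\sin s)^{3/2}$ is a nonzero exponential polynomial $\sum p_k(s)e^{i\lambda_ks}$, with real $|\lambda_k|\le\mu+1$. On an interval of length $r$, such a function has at most
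$$(\mu+1)r/\pi+\sum_k(1+\deg p_k)$$
zeros [15]. Hence $N(u)\le C\mu r$.

(c) The surface is a sphere or a torus of revolution, with metric $ds^2+\varrho(s)^2d\phi^2$. On a torus one identifies $(s,\phi)$ with $(s+L,\phi+\phi_0)$.

On a torus, use (14) with $\mu L+\phi_0\in2\pi\mathbb Z$, taking for $a$ a periodic Morse function that is $C^1$-close to $\varrho^{-1/2}$. Then $\limsup\beta_\mu(u)$ is as small as we wish, and $N(u)$ is bounded.

On a sphere, repeat (b) with $r$ and $\alpha$ fixed, and let $u_0$ be a rotation-invariant eigenfunction of frequency $\mu$. Away from the poles, the Liouville–Green approximation [13] gives it amplitude $\varrho^{-1/2}$ and phase $\mu s+\text{const}$. Let $a$ be a nonconstant polynomial that is $C^1$-close to $\varrho^{-1/2}$ outside the polar caps of radius $r$, and absorb the difference into $R$. The same count gives $N(u)\le C\mu r+O(1)$, with $C$ independent of $r$, $\alpha$ and $a$. As in (15),
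$$\limsup\beta_\mu(u)^2\le C\alpha/r+C_r\|a-\varrho^{-1/2}\|_{C^1}^2 .$$
Choose $r$ first, and then $\alpha$ and $a$. ∎

## 6. Consequences for the stopping criterion

Fix $c_0\in(0,1)$ and $\lambda>1$. Suppose that the multiplier of $F$ has a simple zero at $\mu$, in the sense that
$$\mu|w(\nu)|\le|\nu-\mu|/c_0\quad\text{for all }\nu,\qquad\mu|w(\nu)|\ge c_0|\nu-\mu|\quad\text{for }\nu\le\lambda\mu .$$
Let $\Pi$ be the projection onto frequencies above $\lambda\mu$. Call a signal an *accepted IMF* if it satisfies (1) and is essentially band-limited, in the sense that $\|\Delta^3\Pi u\|\le\|u\|$.

**Corollary.** *Fix $\alpha\in(0,1/3)$. There are $c,C>0$, depending on $M$, $c_0$, $\lambda$ and $\alpha$, such that the following hold for $\mu\ge C$.*

*(a) If $\delta\le c\mu^{-2}$, every accepted IMF satisfies $N(u)\ge c\mu$ when $M$ has no nonzero Killing field, and $N(u)\ge c\mu^\alpha$ when $M$ is the unit sphere.*

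*(b) If $\delta\ge C\mu^{-2}$, there is an accepted IMF with $N(u)=2$, on any $M$.*

*Proof.* By (1), $\|Fu\|\le\sqrt\delta\,\|u\|$. Splitting the spectrum at $\lambda\mu$ gives
$$\beta_\mu(u)\le C(\mu\sqrt\delta+\mu^{-5}).$$
Part (a) follows from Theorem 1, and from Theorem 2 with $\gamma=1-\alpha$.

For (b), take the signal (14). It satisfies
$$\|F^*Fu\|\le C\mu^{-4}\|(\Delta+\mu^2)^2u\|\le C\mu^{-2}\|u\|,$$
$$\|\Delta^3\Pi u\|\le C\mu^{-8}\|(\Delta+\mu^2)^7u\|\le C\mu^{-1}\|u\| .\qquad∎$$

## 7. Conclusions

On the round sphere and on surfaces without continuous symmetry, a signal of high frequency must have many extrema once its bandwidth is below a constant. The threshold concerns the absolute bandwidth: a small relative bandwidth is not enough. Under the assumptions of Section 6, the stopping tolerance must therefore be of order at most $\mu^{-2}$ to guarantee many extrema. Symmetry weakens the guarantee, since it allows closed crests to be reconnected into spirals at little cost in bandwidth.

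The exact growth rate on the round sphere remains open. At small fixed bandwidth we have a lower bound with any exponent below $1/3$, and examples with exponent $2/3$. The constants in the lower bounds come from compactness arguments and are not explicit. We have also worked only in the continuous setting, so the corresponding statements for the matrices of [2] remain to be proved.
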